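# Triggered and local selection for cost-reference particle filtering: a sharp stability threshold for linear dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

When particles can only be propagated by simulating the state equation, selection is the only means of keeping them near the signal. We determine when it suffices, for controllable linear dynamics observed through a sensor that is linear and observable up to a bounded term. The noise densities are light-tailed and regular, but need not be Gaussian. If the transition matrix has spectral radius greater than one, every selection rule with a fixed number $M$ of particles loses the signal almost surely. Otherwise, a single cost-reference rule converges to the optimal filter uniformly over time, with mean square error $O(M^{-1+\delta})$ for every $\delta>0$. The rule suspends selection when the cost becomes large. For sufficiently large $M$, it also keeps the tracking error bounded in any prescribed moment when the true noise statistics are unknown, provided that the noises have bounded conditional exponential moments and the state noise is conditionally centered. Under the same conditions, pairwise selection on a ring, with a model-based risk, tracks the signal for every $M\ge2$.

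**Keywords:** Sequential Monte Carlo; Particle filtering; Selection; Uniform convergence; Target tracking

## 1. Introduction

A particle filter approximates the posterior distribution of the state of a dynamic system by propagating, weighting and selecting samples. The standard bootstrap filter (SBF) [1] needs only a simulator of the state equation and a likelihood. In tracking applications it must run indefinitely with a fixed number of particles, so its error should be controlled uniformly over time.

Most guarantees of this kind rely on the stability of the signal. The classical results assume strong mixing [2]. Van Handel [3] proved convergence in time average for ergodic signals when the particles are tight, and suggested that changing the resampling schedule might enforce tightness. The results of [4,5] allow noncompact state spaces, but bound the filtering error in the limit of infinitely many particles. Heine and Crisan [6] dispense with ergodicity when the observations are accurate enough.

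Caffarel, Del Moral and de Montella [7] obtained uniform bounds under a drift condition on the free motion of the particles. They also showed divergence for an unstable linear motion, and conjectured that stability of the free motion is necessary and sufficient for their scheme with absorbing wells centered at the origin. Del Moral, Gerber and Jasra [8] have since reached the Monte Carlo rate for time-homogeneous models, again under a drift condition. The usual kinematic models of target tracking satisfy no such condition, and only part of their state is measured.

Cost-reference particle filtering (CRPF) [9,10] lets the user choose the costs and risks that drive selection. The analysis of Míguez [10] leaves three questions unanswered. When should selection be triggered? Can a filter that does not depend on the true noise statistics also be statistically optimal? Can selection between neighboring particles keep a track indefinitely?

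We answer these questions for linear dynamics, under the regularity conditions of Section 2.1. The answer depends only on the spectral radius $\varrho(A)$ of the transition matrix.

- If $\varrho(A)>1$, no selection rule works (Theorem 1). This extends the divergence phenomenon of [7] to arbitrary rules.
- If $\varrho(A)\le1$ and $M$ is large, a triggered rule tracks the signal for a broad class of unknown noise laws (Theorem 2). When the nominal model is correct, it converges to the optimal filter uniformly over time, at almost the Monte Carlo rate (Theorem 3).
- If $\varrho(A)\le1$, local selection with a suitable risk tracks the signal with as few as two particles (Theorem 4).

Theorem 3 is the main result. It allows Jordan blocks of any size on the unit circle, partial observations and any signal-to-noise ratio. To our knowledge, no published uniform convergence theorem covers this class with particles propagated from the prior.

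Several ingredients come from earlier work. Monitoring the likelihood to detect a lost track is familiar in robotics, where new particles are then placed using the measurements [11]. Here no particle is ever placed or moved in that way. The condition $\varrho(A)\le1$ is the one that governs control with bounded inputs [12] or vanishing energy [13], and the risk in Theorem 4 is related to Korobov's controllability function [14]. Lemma 1 uses an averaging device known for sums of exponentials [15]. Appendix D adapts the variance analysis of [16] and the forgetting argument of [17,18]. We prove all the versions that we use.

Section 2 states the problem and the impossibility result. Section 3 presents the two selection methods, Section 4 applies them to target tracking, and Section 5 concludes. Proofs are in the appendices.

## 2. Filtering by selection

### 2.1. Problem statement

Consider the system
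$$x_t=Ax_{t-1}+Bu_t,\qquad y_t=f_y(x_t)+v_t,\qquad x_t\in\mathbb R^n. \tag{1}$$
The filter is built from nominal densities $p_0,p_u,p_v$ for $x_0,u_t,v_t$. The following conditions hold throughout the paper.

**(R1)** The pair $(A,B)$ is controllable. The function $f_y$ is measurable and $\sup_x|f_y(x)-Hx|<\infty$ for a matrix $H$ such that $(H,A)$ is observable.

**(R2)** The prior $p_0$ has a finite exponential moment. For some $c,C>0$, both $p=p_u$ and $p=p_v$ satisfy $ce^{-C|u|^2}\le p(u)\le Ce^{-c|u|}$. The density $p_u$ has zero mean, and
$$|\log p_u(u)-\log p_u(u')|\le C|u-u'|(1+|u|+|u'|).$$

Nondegenerate Gaussian densities, their finite mixtures and Laplace densities are admissible.

The data are always independent of the random numbers used by the filter. We consider two hypotheses on their law.

**(D1) Unknown statistics.** For some $\sigma<\infty$, we have $Ee^{|x_0|/\sigma}\le2$ and, for all $t$,
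$$E[u_t\mid\text{past}]=0,\qquad E\big[e^{(|u_t|+|v_t|)/\sigma}\mid\text{past}\big]\le2 .$$

**(D2) Correct model.** The variables $x_0,u_t,v_t$ are independent and have the nominal densities.

Hypothesis (D2) implies (D1). Under (D1) the noises may be dependent, nonstationary and much larger than their nominal values, and $v_t$ may be biased.

Let $\mathcal O$ be the matrix that stacks $H,HA,\dots,HA^{n-1}$, and let $\mathcal O^+$ be a left inverse. Put $s_t=A^{n-1}\mathcal O^+y_{t-n+1:t}$ for $t\ge n$, and $s_t=0$ otherwise. Under (D1), $|s_t-x_t|$ has an exponential moment that is bounded uniformly in $t$. The observations therefore always locate the signal, and the difficulty is to bring the particles there.

### 2.2. General algorithm

A *selection filter* starts from $M$ independent draws from $p_0$ and generates
$$x_t^{(i)}=A\hat x_{t-1}^{(i)}+Bu_t^{(i)},\qquad \hat x^{(i)}_{t-1}\in\{x_{t-1}^{(1)},\dots,x_{t-1}^{(M)}\},\tag{2}$$
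where the $u_t^{(i)}$ are independent draws from $p_u$. The parents $\hat x_{t-1}^{(i)}$ may be chosen by any randomized rule based on the earlier particles and $y_{1:t}$. The output $\pi_t^M$ is any probability measure supported on the $x_t^{(i)}$.

This class contains the SBF, adaptive resampling, and every CRPF algorithm that propagates with the nominal state equation. We write $e_t^{(i)}=x_t^{(i)}-x_t$ for the particle errors.

Under (D2), let $\pi_t$ be the law of $x_t$ given $y_{1:t}$, and define
$$\mathcal E_M=\sup_{t\ge1}\ \sup_{|\varphi|\le1}E\big|\pi_t^M(\varphi)-\pi_t(\varphi)\big|^2 .\tag{3}$$
Since the signal may drift away from every fixed set, we allow the test function $\varphi$ to depend measurably on $y_{1:t}$.

### 2.3. A limit of selection

**Theorem 1.** *Assume (D2) and $\varrho(A)>1$. For every $M$ and every selection filter,*
$$\liminf_{t\to\infty}\ \varrho(A)^{-t}\min_i|e_t^{(i)}|>0\quad\text{(a.s.)},$$
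*and $\mathcal E_M\ge1$.*

See Appendix A for a proof.

## 3. Selection methods

### 3.1. Triggered selection

For $M\ge3$, let $\kappa=\log\log M$ and set
$$W=n\lceil\log^2M\rceil,\qquad \varepsilon=e^{-\kappa^2},\qquad N=\min\{M,\lceil e^{\kappa^3}\rceil\},\qquad K=\kappa^4. \tag{4}$$
The algorithm repeats the cycle in Table 1. It uses the dimension $n$, a simulator of the state equation, and the functions $f_y$ and $p_v$. It needs no other access to $A$, $B$ or $H$.

**Table 1.** One cycle of CRPF with triggered selection.

> **1. Filtering stage.** Run $W$ steps of the SBF. At each step, propagate by (2), output the particles with weights proportional to $p_v(y_t-f_y(x_t^{(i)}))$, and resample multinomially. Record the incremental cost
> $$\triangle C_t=-\log\Big(\frac1M\sum_{i=1}^Mp_v\big(y_t-f_y(x_t^{(i)})\big)\Big).$$
> If the $W$ costs sum to at most $KW$, the stage *passes* and the cycle ends.
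>
> **2. Waiting stage.** Otherwise, replace all particles by the first one. Propagate them without selection and output them with equal weights. After $2n,4n,8n,\dots$ steps, perform the following test at the current time $t$.
>
> (a) For $i\le N$, stack the last $n$ residuals, $r^{(i)}=\big(y_j-f_y(x_j^{(i)})\big)_{j=t-n+1}^{t}$.
>
> (b) Let $S$ be the empirical covariance matrix of $r^{(1)},\dots,r^{(N)}$, with divisor $N$. Compute the risks
> $$R^{(i)}=r^{(i)\top}(\varepsilon S+K^2I)^{-1}r^{(i)}.$$
>
> (c) If $\min_{i\le N}R^{(i)}\le1$, replace all $M$ particles by a minimizer and end the cycle. Otherwise keep waiting.

The rule thus selects less often when the track is lost. Without exponential instability, the spread of freely moving particles eventually overtakes their initial error. The matrix $S$ measures this spread, so an accepted particle is close to the signal, relative to the spread, in all directions at once. Its error can then be overtaken in a much shorter time. Successive waiting times contract until the SBF can take over.

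**Theorem 2.** *Assume (D1) and $\varrho(A)\le1$. For every $q\ge1$ there are $M_0$ and $C$, depending only on the nominal model, $\sigma$ and $q$, such that the algorithm of Table 1 satisfies*
$$\sup_{t\ge1}E\max_i|e_t^{(i)}|^q\le(\log M)^C\qquad\text{for all }M\ge M_0 .$$

See Appendix C for a proof.

**Theorem 3.** *Assume (D2) and $\varrho(A)\le1$. For every $\delta>0$ and all sufficiently large $M$, the algorithm of Table 1 satisfies*
$$\mathcal E_M\le M^{-1+\delta},\qquad \sup_{t\ge1}E\Big|\int x\,\pi_t^M(dx)-E[x_t\mid y_{1:t}]\Big|^2\le M^{-1+\delta}.$$

See Appendix D for a proof. Theorems 1 and 3 give the following characterization.

**Corollary.** *Under (D2), there are selection filters with $\mathcal E_M\to0$ if and only if $\varrho(A)\le1$. The rule of Table 1 achieves this whenever any rule does.*

### 3.2. Local selection

If only tracking is required and the matrices are known, we need neither many particles nor global interaction. For $k\ge n$, define
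$$G_k=\sum_{j=0}^{k-1}A^jBB^\top (A^j)^\top,\qquad |x|_k^2=x^\top G_k^{-1}x,\qquad J_k(x)=|A^kx|_k^2. \tag{5}$$
Controllability makes $G_k$ invertible. The number $J_k(x)$ is the least value of $\sum_j|u_j|^2$ among inputs that steer $x$ to zero in $k$ steps. For an integer $\ell\ge n$, let
$$V(x)=\min_{k\ge n}\big\{k+\ell^{3/2}J_k(x)\big\}. \tag{6}$$

Arrange the particles on a ring. At every positive multiple $t$ of $\ell$, replace particle $i$ by whichever of particles $i-1$ and $i$ has the smaller risk $V(x_t^{(\cdot)}-s_t)$, keeping particle $i$ in case of a tie. This is the deterministic form of the local selection in [10].

**Theorem 4.** *Assume (D1) and $\varrho(A)\le1$. If $\ell$ is large enough, depending only on the nominal model and $\sigma$, then local selection satisfies*
$$\sup_{M\ge2}\ \sup_{t\ge1}\ \max_iE|e_t^{(i)}|^q<\infty\qquad\text{for every }q\ge1.$$

See Appendix E for a proof.

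## 4. Application example: Maneuvering target tracking

The planar target of [10], with sampling period $T_s$, has
$$A=\begin{bmatrix}I_2&T_sI_2\\0&I_2\end{bmatrix},\qquad B=\begin{bmatrix}\tfrac12T_s^2I_2\\T_sI_2\end{bmatrix}.$$
This pair is controllable and $\varrho(A)=1$. Condition (R1) holds if the measurements consist of a noisy position fix and any number of bounded nonlinear channels, such as clipped received powers. Received-power sensors alone do not satisfy it, because they carry almost no information about a distant target.

Theorem 3 then gives uniform convergence to the optimal filter, for example with Gaussian mixtures as models of maneuvers and outliers. If the true acceleration noise switches among finitely many unknown intensities, Theorems 2 and 4 still apply. The same conclusions hold for constant-acceleration and higher-order kinematic models, in any spatial dimension.

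## 5. Conclusions

Under (R1) and (R2), selection can make a particle filter converge uniformly over time exactly when the dynamics have no exponentially growing mode. A single rule does so, and it continues to track when the noise statistics are wrong.

The constants in our proofs are large, and the choices in (4) serve the asymptotic analysis rather than practical tuning. We have not treated nonlinear state equations, removed the factor $M^\delta$, or proved convergence to the posterior for local selection.

## Appendix A. Proof of Theorem 1

In all appendices, $\mathcal F_t$ is generated by the data and the random numbers up to time $t$.

Choose a complex row vector $w\ne0$ with $wA=\lambda w$ and $|\lambda|=\varrho(A)$. Controllability gives $wB\ne0$. Put
$$D_t=\min_i|we_t^{(i)}|,\qquad \chi_t=\max_i|wB(u_t^{(i)}-u_t)|.$$
Whatever the parents, $D_t\ge|\lambda|D_{t-1}-\chi_t$. Choose $b$ such that, with probability at least $1/2$,
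$$\sum_{j\ge1}|\lambda|^{-j}\chi_{t+j}\le b-1.$$
This event is independent of $\mathcal F_t$. On it, $D_t\ge b$ implies $D_{t+j}\ge|\lambda|^j$ for all $j$.

Choose $b'$ such that $\max_i|wBu_t^{(i)}|\le b'$ with probability at least $1/2$. The variable $wBu_t$ has unbounded support. Hence there are $M+1$ discs, at mutual distances greater than $2(b+b')$, each of which contains it with probability at least some $p>0$. At least one disc is farther than $b+b'$ from all the $M$ points $\lambda we_{t-1}^{(i)}$. Therefore $P(D_t\ge b\mid\mathcal F_{t-1})\ge p/2$.

The event $\{\liminf_t|\lambda|^{-t}D_t>0\}$ thus has conditional probability at least $p/4$ at every time. By Lévy's zero–one law, it has probability one.

Finally, let $\varphi$ be the indicator of the ball of radius $L$ about $s_t$. Then $\pi_t^M(\varphi)\to0$ in probability, whereas $E\pi_t(\varphi)\ge1-C/L$. Letting $L\to\infty$ gives $\mathcal E_M\ge1$. □

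## Appendix B. Auxiliary results

From now on $\varrho(A)\le1$, so that $\|A^j\|\le C(1+j)^{n-1}$. Constants $c,C>0$ may depend on the model, on $\sigma$ and on moment orders, but not on $M$ or time. We write $\|\cdot\|_q$ for the $L^q$ norm, and $o(1)$ refers to $M\to\infty$. Matrix inequalities are in the positive semidefinite order. For $S>0$, the inequality $xx^\top\le S$ is equivalent to $x^\top S^{-1}x\le1$.

**Lemma 1.** *Let $a=2n^24^n$. For $n\le j\le k$,*
$$G_j\le G_k\le(k/j)^aG_j,\qquad A^{k-j}G_j(A^{k-j})^\top=G_k-G_{k-j}\le\min\{1,aj/k\}\,G_k. \tag{B.1}$$

*Proof.* Fix a vector $w$ and put $\phi(i)=B^\top(A^i)^\top w$. Let $1\le h\le k/n$. The eigenvalues of $A^h$ lie in the closed unit disc, so the coefficients of its characteristic polynomial are bounded by binomial coefficients. The Cayley–Hamilton theorem and the Cauchy–Schwarz inequality give
$$|\phi(k)|^2\le4^n\sum_{l=1}^n|\phi(k-lh)|^2 .$$
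There are at least $k/(2n)$ values of $h$. Summing over them gives $|\phi(k)|^2\le(a/k)\,w^\top G_kw$. Hence
$$G_{k+1}\le(1+a/k)G_k\le(1+1/k)^aG_k,$$
which proves the first claim.

If $k-j\ge n$, the first claim gives $G_{k-j}\ge(1-j/k)^aG_k\ge(1-aj/k)G_k$. If $k-j<n$, then $aj/k>1$ and the second claim is immediate. □

For $n\le j\le k$ and $m\ge0$, Lemma 1 implies
$$\begin{gathered}|A^{k-j}x|_k^2\le\min\{1,aj/k\}|x|_j^2,\qquad J_k(x)\le\min\{1,aj/k\}J_j(x),\\ J_k(x)\le C|x|^2/k,\qquad J_k(A^mx)\le(1+m/k)^aJ_k(x).\end{gathered}\tag{B.2}$$
We measure errors by
$$\theta(x)=\min\{k\ge n:J_k(x)\le1\},\qquad\psi(x)=\theta(x)+|x|^{2/a}.$$
Since $J_k^{1/2}$ is a seminorm, (B.2) yields
$$\theta(A^mx+x')\le C\big(\theta(x)+m+|x'|^2\big),\qquad \psi(x)\le C(1+|x|^2).\tag{B.3}$$
Suppose that $xx^\top\le\alpha G_m+\beta I$ with $m\ge n$. Then $J_k(x)\le\alpha((1+m/k)^a-1)+C\beta/k$ and $|x|^2\le C\alpha m^a+\beta$. Consequently,
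$$\psi(x)\le C\big((\alpha+\alpha^{1/a})m+\beta+1\big).\tag{B.4}$$

**Lemma 2.** *Let $\xi=\sum_{j=1}^kA^{k-j}Bu_j$. The following statements hold uniformly in $k\ge n$.*

*(a) For nominal inputs, or for true inputs conditionally on their past, $Ee^{c|\xi|_k}\le C$.*

*(b) For nominal inputs and every $b$, there is $C_b$ such that $P(|\xi-x|_k\le r)\ge r^{C_b}$ whenever $|x|_k\le b$ and $0<r\le1/2$.*

*(c) Let $\xi^{(1)},\dots,\xi^{(N)}$ be independent nominal copies and let $d_i$ be fixed vectors. The empirical covariance of the $d_i+\xi^{(i)}$ is at least $cG_k$ with probability tending to one as $N\to\infty$, uniformly in the $d_i$.*

*Proof.* (a) Each coordinate of $G_k^{-1/2}\xi$ has the form $\sum_jh_j^\top u_j$ with $\sum_j|h_j|^2=1$. For small $|\gamma|$, centering and the exponential moment give $E[e^{\gamma h_j^\top u_j}\mid\text{past}]\le e^{C\gamma^2|h_j|^2}$. Iterate this bound and combine the coordinates by Hölder's inequality.

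(b) By (a) and a covering argument, there is $x^\circ$ with $|x^\circ|_k\le C$ and $P(|\xi-x^\circ|_k\le r)\ge cr^n$. By (R2), there is $h_0>0$ such that
$$\int\frac{p_u(u-h)^2}{p_u(u)}\,du=1+\int\Big(\frac{p_u(u-h)}{p_u(u)}-1\Big)^2p_u(u)\,du\le1+C|h|^2\qquad(|h|\le h_0).$$
A shift of $\xi$ by $d$ can be produced by input shifts of total squared norm $|d|_k^2$. If $|d|_k\le h_0$, the Cauchy–Schwarz inequality therefore gives $P(\xi+d\in F)^2\le CP(\xi\in F)$ for every Borel set $F$. A number of such shifts that depends only on $b$ moves the center of the ball from $x^\circ$ to $x$. This proves (b).

(c) Multiply all vectors by $G_k^{-1/2}$. Let $\Xi$ and $D$ be the matrices with rows $\xi^{(i)\top}$ and $d_i^\top$. Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the span of the constant vector and the columns of $D$. The empirical covariance is at least $(\Xi^\top\Xi-\Xi^\top\Pi\Xi)/N$.

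The matrix $\Xi^\top\Xi/N$ has mean at least $cI$, and its entries have variance $O(1/N)$ by (a). Since $\Pi$ has rank at most $n+1$, we also have $E\operatorname{tr}(\Xi^\top\Pi\Xi)\le C$. The claim follows. □

Finally, consider a trajectory that obeys the state equation on a window $k,\dots,m=k+n-1$. Its errors $e_j$ and stacked residuals $r$ satisfy
$$r=-\mathcal Oe_k+\zeta,\qquad|\zeta|\le\nu,\qquad|e_m-A^{n-1}e_k|\le\nu.\tag{B.5}$$
Here $\nu=C(1+\nu')$, and $\nu'$ is the largest norm among its inputs and the true noises in the window.

## Appendix C. Proof of Theorem 2

### C.1. The waiting stage

**Lemma 3.** *Suppose that a waiting stage starts with common error $z$, lasts $\tau$ steps and ends with common error $z'$. Write $\theta=\theta(z)$. For every $q\ge1$ and all large $M$, conditionally on the past,*
$$\|\tau\|_q\le C\theta,\qquad\|\psi(z')\|_q\le CK^2\big(\varepsilon^{1/a}\theta+\theta^{1/2}\big).\tag{C.1}$$
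*Moreover, there is $C_1$ such that, for every fixed $b$, $P(|z'|\le C_1K)=1-o(1)$ uniformly over $\theta\le W^b$.*

*Proof.* Count time from the start of the stage, and extend the free propagation indefinitely.

*Step 1: a sequence of scales.* Let $m_0\le2\theta$ be the first test time that is at least $\theta$. Fix a power of two $\Lambda\ge4a$, and put
$$m_j=\Lambda^jm_0,\qquad U_j=\frac1N\sum_{i\le N}|e^{(i)}_{m_j}|_{m_j}.$$
By (B.2) and Lemma 2(a), we have $U_0\le1+Z_0$ and $U_j\le U_{j-1}/2+Z_j$. Here $Z_j\ge0$ collects the new inputs and satisfies $E[e^{cZ_j}\mid\text{past}]\le C$. Hence $\sum_{j<L}U_j\le2+2\sum_{j<L}Z_j$, and
$$P\big(U_j>b\text{ for at least half of the }j<L\big)\le C^Le^{-cbL}.\tag{C.2}$$

*Step 2: success at one scale.* Fix $b$ and $\beta>0$. We claim that, for large $M$, the test at time $m_j$ fails with conditional probability at most $\beta$ on the event $\{U_{j-1}\le b\}$.

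Put $k=m_j-n+1$ and $l=k-m_{j-1}\ge k/2$. Then
$$e_k^{(i)}=A^le^{(i)}_{m_{j-1}}+\xi^{(i)}-\xi,$$
where $\xi^{(i)}$ and $\xi$ accumulate $l$ inputs of the particle and of the signal. By (B.1) and (B.2), at least $N/2$ indices satisfy $|A^le^{(i)}_{m_{j-1}}|_l\le2^{a/2+1}b$.

Choose $b'$ such that $|\xi|_l\le b'$ with probability at least $1-\beta/2$. Given such a $\xi$, Lemma 2(b) shows that each of these particles independently satisfies $|e_k^{(i)}|_l\le\varepsilon$ with probability at least $\varepsilon^{C}$. Since $N\varepsilon^C\to\infty$ by (4), one of them does so with probability $1-o(1)$.

Two more events have probability $1-o(1)$. The empirical covariance of the $e_k^{(i)}$ is at least $cG_l$, by Lemma 2(c). The quantity $\nu$ in (B.5) is at most $K/4$ for all $i\le N$, because $K/\log N\to\infty$. On these events $S\ge\frac c2\mathcal OG_l\mathcal O^\top-\frac{K^2}{16}I$, so
$$\varepsilon S+K^2I\ge\tfrac12c\,\varepsilon\,\mathcal OG_l\mathcal O^\top+\tfrac12K^2I .$$
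The particle found above then has $\sqrt{R^{(i)}}\le C\sqrt\varepsilon+\sqrt2/4<1$. This proves the claim.

The claim and (C.2) give $P(\tau>m_L)\le C^Le^{-cbL}+\beta^{L/2}$. For any given $p$, we may take $b$ large and $\beta$ small to obtain
$$P(\tau\ge m)\le C(\theta/m)^p.\tag{C.3}$$
This proves the first bound in (C.1).

*Step 3: the selected particle.* At a test time $m$, put $k=m-n+1$. Let $X_m$ be the largest $|\cdot|_k$ norm of the input sums accumulated by the first $N$ particles up to time $k$. Let $\nu_m$ be the largest of their values of $\nu$. Both variables have tails bounded by $CNe^{-cx}$, so their $L^p$ norms are at most $CK$.

The initial error and the true inputs are common to all particles and do not affect the covariance of the errors. Thus $S\le2X_m^2\mathcal OG_k\mathcal O^\top+2\nu_m^2I$. An accepted particle has $rr^\top\le\varepsilon S+K^2I$. Applying $\mathcal O^+$, (B.5) and (B.1), we find
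$$z'z'^\top\le C\varepsilon X_\tau^2G_\tau+C(K+\nu_\tau)^2I.\tag{C.4}$$
By (B.4),
$$\psi(z')\le C\varepsilon^{1/a}(1+X_\tau^2)\tau+C(K+\nu_\tau)^2.$$
Summing over the dyadic test times and using the Cauchy–Schwarz inequality gives
$$E\psi(z')^q\le CK^{2q}\sum_m\big(\varepsilon^{q/a}m^q+1\big)P(\tau\ge m)^{1/2}.$$
By (C.3) with $p=2q+2$, the sum is at most $C(\varepsilon^{q/a}\theta^q+1+\log\theta)$. This proves the second bound in (C.1).

If $\theta\le W^b$, then with probability $1-o(1)$ we have $\tau\le W^{b+1}$ and $X_m,\nu_m\le K$ at all test times up to $W^{b+1}$. Since $\|G_\tau\|\le C\tau^a$ and $\varepsilon W^{a(b+1)}\to0$, (C.4) gives $|z'|\le C_1K$. □

### C.2. Successive cycles

Fix a moment order $p$. Let $\Psi$ be the largest value of $\psi$ among the particle errors at the start of a cycle, and let $\Psi'$ be its value at the next start. Conditionally on the past, the largest noise or particle input in the filtering stage has every $L^q$ norm bounded by $CW$.

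Suppose that the stage passes. Since $\triangle C_t\ge-C$, each of its costs is at most $2KW$. At a step with such a cost, the particles with residual larger than $h$ have total weight at most $Ce^{2KW-ch}$. The probability that the stage passes and selects such a particle in its last $n$ steps is therefore at most $CMe^{2KW-ch}$. Applying (B.5) to the ancestral lines, and then (B.3), we obtain $\|\Psi'\mathbf 1_{\rm pass}\|_p\le W^C$.

Whether or not the stage passes, (B.3) shows that the error $z$ of the first particle at its end satisfies
$$\|\theta(z)\|_p\le C\Psi+W^C.\tag{C.5}$$
We combine these estimates with Lemma 3 and the fact that $K^2\varepsilon^{1/a}\to0$. For some $C_*$ and all large $M$,
$$\|\Psi'\|_p\le\Psi/4+W^{C_*},\qquad\|\text{length of the cycle}\|_p\le C\Psi+W^{C_*}.$$

Call time $0$, and every cycle start with $\Psi\le4W^{C_*}$, a *return time*. Between return times, each cycle halves the $L^p$ norm of $\Psi$ on the event that no return has yet occurred. Minkowski's inequality gives
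$$\|\text{gap to the next return time}\|_p\le W^C.\tag{C.6}$$
This holds conditionally on the past at every positive return time. It holds unconditionally at time $0$, by the exponential moments of the initial errors.

Let $s$ be the last return time before $t$, and put $j=t-s$. Under any selection rule, the errors at time $t$ are at most $Cj^n$ times the sum of the largest error at $s$ and the largest input differences of the $j$ intervening steps. By (C.6) and the Cauchy–Schwarz inequality,
$$E\max_i|e_t^{(i)}|^q\le W^C\sum_{j\ge1}j^{(n+1)q-p/2}.$$
Taking $p=2(n+1)q+4$ completes the proof. □

## Appendix D. Proof of Theorem 3

Fix a small $\delta>0$ and put $T=\lceil M^\delta\rceil$ and $D=e^{K^3}=M^{o(1)}$. We show that, shortly before any given time, the particles form an adequate prior for the data that follow. We then compare the algorithm with the exact filter started from that prior.

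### D.1. Bounds over $n$ steps

Fix $n$ consecutive observations, labeled $y_{1:n}$. Let $g(x,x')$ be the density of $(y_{1:n},x_n=x')$ given $x_0=x$. An *explanation of size $\nu$* is a trajectory of (1) that produces these observations with all noises of norm at most $\nu$.

Suppose that one exists, with endpoints $x^\circ$ and $x^{\circ\prime}$. Put $\Delta=|A(x-x^\circ)|+|x'-x^{\circ\prime}|$. By (B.5), any explanation of size $\nu'$ from $x$ to $x'$ satisfies
$$\Delta\le C(1+\nu+\nu').\tag{D.1}$$
Moreover, for all $x,x'$,
$$ce^{-C(\nu+\Delta)^2}\le g(x,x')\le C,\qquad p(y_{1:n}\mid x_0=x)\le Ce^{C\nu-c|A(x-x^\circ)|}.\tag{D.2}$$

To verify (D.2), note that $g$ is a constant times the integral of $\prod p_u\prod p_v$ over the affine space of inputs that lead from $x$ to $x'$. The exponential bound in (R2) gives $g\le C$. By controllability, this space contains a point at which all inputs and residuals are $O(1+\nu+\Delta)$. Integrating over a unit ball about that point gives the lower bound.

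For the last inequality, integrate over all inputs. Use half of the exponential decay for integrability, and apply (D.1) to the other half.

### D.2. Anchors

Let $\eta_s$ be the empirical measure of the selected particles $\hat x_s^{(i)}$. Write $E_\eta$ and $p_\eta$ for expectations and densities in the nominal model with prior $\eta$. With $g$ built from $y_{s+1:s+n}$, call $s$ *locked* if
$$\int g(x,x_{s+n})\,\eta_s(dx)\ge D^{-1}g(x_s,x_{s+n}).$$
By the Markov property at time $s+n$, every nonnegative function $F$ of the observations after $s$, which may also depend on $\mathcal F_s$, satisfies
$$E[\mathbf 1_{\{s\text{ locked}\}}F\mid\mathcal F_s]\le D\,E_{\eta_s}F.\tag{D.3}$$
For any fixed $C_2$ and large $M$, (D.2) shows that $s$ is locked if the next $n$ true noises have norm at most $K$ and
$$\eta_s\{x:|A(x-x_s)|\le C_2K\}\ge e^{-C_2K}.\tag{D.4}$$

An *anchor* is a locked time that either starts a cycle or lies strictly inside a filtering stage that passes.

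**Lemma 4.** *For large $M$ and all $t>T$, the interval $[t-T,t-W]$ contains an anchor with probability at least $1-2/M$.*

*Proof.* Consider a cycle that starts at a positive return time. We first show that, with conditional probability $1-o(1)$, there is an anchor in this cycle or at its end.

By (C.5), Lemma 3 and (D.4), the probability that the filtering stage fails and the next cycle start is not locked is $o(1)$.

Next divide the filtering stage into $W/n$ segments of length $n$. If the stage passes, at least half of them have cost at most $3nK$, because costs are bounded below. Consider a segment that starts at $s$ and has cost $c_s$. Given $\mathcal F_s$ and the data, $e^{-c_s}$ has mean $p_{\eta_s}(y_{s+1:s+n})$, by the martingale in Section D.3. Markov's inequality gives
$$P\big(c_s\le3nK,\ p_{\eta_s}(y_{s+1:s+n})<e^{-4nK}\big)\le e^{-nK}.$$
If $p_{\eta_s}(y_{s+1:s+n})\ge e^{-4nK}$ and the true noises in the segment are at most $K$, the last bound in (D.2) implies (D.4) for a suitable $C_2$. Thus $P(c_s\le3nK,\ s\text{ not locked})=o(1)$.

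Apply Markov's inequality to the fraction of such segments. The probability that the stage passes without a locked segment start is $o(1)$, which proves the first assertion.

Now use (C.6) with $p$ large, and sum over the possible starting times of a gap. With probability at least $1-1/M$, every gap between return times that meets $[t-T,t]$ is shorter than $\sqrt T$. The interval $[t-T,t-W]$ then contains more than $2W+2$ return times.

Apply the first assertion at every second return time from $t-T$ onward. Each outcome is known by the next trial, since a cycle lasts at least $n$ steps. Hence $W$ trials all fail with probability at most $2^{-W}\le1/M$. □

### D.3. The bootstrap filter over a short horizon

Fix $s$, condition on $\mathcal F_s$, and relabel $s$ as time $0$. Run the plain SBF from $\eta=\eta_s$ for $m\le T$ steps, using the same random numbers as the algorithm. Let $\tilde\pi_m$ be its output and let $\pi^\eta_m$ be the exact filter with prior $\eta$. Let $\mathcal B$ be the event that some $W$ consecutive steps of this run have total cost greater than $KW$. Define
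$$\Phi(y)=E\big[\mathbf 1_{\mathcal B}+|\tilde\pi_m(\varphi)-\pi_m^\eta(\varphi)|^2\ \big|\ y\big]\le5.$$

*A variance bound.* Fix the observations. For $j\le k\le m$, put
$$\phi_{j,k}^{\varphi}(x)=\frac{E\big[\varphi(x_k)\prod_{i=j}^kp_v(y_i-f_y(x_i))\mid x_j=x\big]}{p_\eta(y_{j:k}\mid y_{1:j-1})},$$
where the expectation is over the nominal state equation. Let
$$\Gamma_j=\max_{j\le k\le m}\sup_x\phi^1_{j,k}(x),\qquad\Sigma=\frac1M\sum_{j=1}^m\Gamma_j .$$
Let $\bar Z_j$ be the ratio of $\exp(-\sum_{i\le j}\triangle C_i)$ to $p_\eta(y_{1:j})$, with $\bar Z_0=1$. The sequence
$$Q^\varphi_{0,k}=\pi_k^\eta(\varphi),\qquad Q^\varphi_{j,k}=\bar Z_{j-1}\frac1M\sum_i\phi^\varphi_{j,k}(x_j^{(i)})$$
is a martingale in $j$, and $Q^\varphi_{k,k}=\bar Z_k\tilde\pi_k(\varphi)$.

The new particles are conditionally independent, and $|\phi^\varphi_{j,k}|\le\phi^1_{j,k}\le\Gamma_j$. Thus the $j$th increment has conditional variance at most $(\Gamma_j/M)\bar Z_{j-1}Q^1_{j-1,k}$. Since $\bar Z_{j-1}=Q^1_{j-1,j-1}$, the Cauchy–Schwarz inequality gives
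$$\max_{k\ge j}E(Q^1_{j,k})^2\le(1+\Gamma_j/M)\max_{k\ge j-1}E(Q^1_{j-1,k})^2 .$$
All these second moments are therefore at most $e^\Sigma$, and
$$E|\bar Z_k\tilde\pi_k(\varphi)-\pi_k^\eta(\varphi)|^2\le\Sigma e^\Sigma.$$

Suppose that $\Sigma\le1$. Applying this bound to $\varphi$ and to $1$ gives $E|\tilde\pi_m(\varphi)-\pi^\eta_m(\varphi)|^2\le C\Sigma$. It also shows that all the $\bar Z_k$ lie in $[1/2,2]$, except with probability $CT\Sigma$. Since the case $\Sigma>1$ is trivial, we always have
$$\Phi\le CT\Sigma+\sum_{j=0}^{m-W}\mathbf 1\big\{p_\eta(y_{j+1:j+W}\mid y_{1:j})<4e^{-KW}\big\}.\tag{D.5}$$

*Averaging over the observations.* Let $x^*$ be the true state at time $0$, which is fixed by the conditioning. Write $A^n=\sum_{l=1}^nc_lA^{n-l}$. Put $\tilde y_j=y_j-HA^jx^*$ for $j\ge1$, and $\tilde y_j=0$ otherwise. Define
$$\iota_j=\tilde y_j-\sum_{l=1}^nc_l\tilde y_{j-l}.$$
The map $y\mapsto\iota$ is triangular with unit Jacobian. Under the true law, $|\iota_j|$ is at most $C$ times one plus the sum of the noise norms at times $\max\{1,j-n\},\dots,j$.

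Let $\mathcal T$ be the event that $\sum_{j\in I}|\iota_j|\le bW$ for every interval $I\subset[1,m]$ of at most $W$ steps. For a large constant $b$, Chernoff's bound gives $P(\mathcal T^c\mid\mathcal F_s)\le Te^{-W}$.

Under $E_\eta$, the denominator of $\phi^1_{j,k}$ cancels against the conditional density of $y_{j:k}$. Hence $E_\eta[\mathbf 1_{\mathcal T}\sup_x\phi^1_{j,k}(x)]$ is at most the supremum over $y_{1:j-1}$ of
$$\int\sup_xp(y_{j:k}\mid x_j=x)\prod_{i=j}^{\min\{k,\,j+2n-1\}}\mathbf 1\{|\iota_i|\le bW\}\,dy_{j:k}.\tag{D.6}$$
If $k<j+2n$, the integrand is bounded and its support has volume at most $W^C$.

If $k\ge j+2n$, the boundedness of $p_v$ and of the $n$-step transition density gives
$$\sup_xp(y_{j:k}\mid x_j=x)\le C\int p(y_{j+n:k}\mid x_{j+n}=x')\,dx'.$$
Integrating out $y_{j+2n:k}$ leaves $C\int p(y_{j+n:j+2n-1}\mid x_{j+n}=x')\,dx'$. This is bounded by a constant, since $\mathcal O$ is injective and $p_v$ decays exponentially. Thus (D.6) is at most $W^C$ in both cases, and $E_\eta[\mathbf 1_{\mathcal T}\Sigma]\le T^2W^C/M$.

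Given the earlier observations, $\mathcal T$ confines any $W$ consecutive observations to a set of volume at most $e^{bW}(\int e^{-|\iota|}d\iota)^W$. Each indicator in (D.5), restricted to $\mathcal T$, therefore has $E_\eta$-mean at most $4e^{-KW}C^W\le e^{-W}$. By (D.3),
$$E[\mathbf 1_{\{s\text{ locked}\}}\Phi]\le5Te^{-W}+D\big(T^3W^C/M+Te^{-W}\big).\tag{D.7}$$

### D.4. Forgetting the prior

Suppose that $m\ge W$, and cut the first $Ln$ steps into $L=\lfloor m/n\rfloor$ segments. Choose $b$ such that the noises of a segment all have norm at most $b$ with probability at least $9/10$.

Fix the observations. If a segment has an explanation of size $b$, then (D.1) and (D.2) provide sets $F^-$ and $F^+$ with two properties. They contain the initial and final points, respectively, of all such explanations, and $c_0\le g\le C$ on $F^-\times F^+$. If there is no such explanation, take both sets empty.

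The pair kernel $g(x,x')g(\tilde x,\tilde x')$ maps antisymmetric functions to antisymmetric functions. Its action on them is unchanged if we subtract
$$c_0^2\,\mathbf 1\{x,\tilde x\in F^-\}\,\mathbf 1\{x',\tilde x'\in F^+\},$$
because this term is symmetric in $(x',\tilde x')$. The reduced kernel is nonnegative. Where the indicators equal one, it is at most $1-c_1$ times the original kernel, for some $c_1>0$.

For two priors $\eta$ and $\eta'$, write $\pi_m^\eta(\varphi)-\pi_m^{\eta'}(\varphi)$ as the mean of the antisymmetric function $\varphi(x_m)-\varphi(\tilde x_m)$ under two independent posterior paths. Replace the pair kernels by the reduced ones. This gives
$$|\pi_m^\eta(\varphi)-\pi_m^{\eta'}(\varphi)|\le2\big((1-c_1)^{L/3}+\beta_\eta(y)+\beta_{\eta'}(y)\big),$$
where $\beta_\eta(y)$ is the posterior probability that more than $L/3$ segments contain a noise larger than $b$.

By the tower property and Hoeffding's inequality, $E_\eta\beta_\eta\le e^{-cL}$ for every prior. Take $\eta=\eta_s$ and $\eta'=\pi_s$, so that $\pi_m^{\eta'}=\pi_{s+m}$. Under (D2) we have $E\beta_{\eta'}\le e^{-cL}$, and (D.3) controls $\beta_\eta$. Hence
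$$E\big[\mathbf 1_{\{s\text{ locked}\}}|\pi_m^{\eta_s}(\varphi)-\pi_{s+m}(\varphi)|^2\big]\le CDe^{-cW}.\tag{D.8}$$

### D.5. Conclusion

Let $t>T$. If $s\in[t-T,t-W]$ is an anchor and $\mathcal B$ does not occur, the algorithm coincides with the plain SBF from time $s$ to time $t$. Summing (D.7) and (D.8) over $s$ and using Lemma 4, we obtain
$$E|\pi_t^M(\varphi)-\pi_t(\varphi)|^2\le\frac8M+CD\Big(\frac{T^4W^C}M+T^2e^{-cW}\Big)\le M^{-1+5\delta}$$
for large $M$.

For $t\le T$, apply Section D.3 from time $0$ with $\eta=p_0$ and $x^*=0$. The first particles are independent draws from the predictive law, so the variance bound is unchanged. The bound on $\iota_j$ gains a term $C|x_0|$ for $j\le n$, which does not affect the estimate of $P(\mathcal T^c)$. No change of measure or forgetting is needed. Thus $\mathcal E_M\le M^{-1+5\delta}$.

For the means, apply this bound to the coordinates of $x-s_t$, clipped at $\pm M^\delta$. By Theorem 2 with $q$ large and the moments of $x_t-s_t$, clipping contributes $O(1/M)$ to the mean square error. The total is $O(M^{-1+7\delta})$. Since $\delta$ was arbitrary, the theorem follows. □

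## Appendix E. Proof of Theorem 4

Put $\omega=\ell^{3/2}$. Until $\ell$ is fixed below, only constants written $C_\ell$ depend on it.

*Properties of the risk.* Let $k$ attain the minimum in (6) at $z$. By (B.2), $J_{2ak}(z)\le J_k(z)/2$. Comparing $k$ with $2ak$ gives
$$\omega J_k(z)\le4ak,\qquad k\le V(z)\le(1+4a)k.\tag{E.1}$$
It follows from (B.2) that $V(z+x)\le V(z)+C\sqrt\omega|x|+C\omega|x|^2$. By subdividing the segment from $z$ to $z+x$, we see that $V$ is Lipschitz with constant $C\ell^{3/4}$.

Between two selections, an error $z$ becomes $z'=A^\ell z+\mathcal Cw$. Here $\mathcal C=[A^{\ell-1}B,\dots,B]$, and $w$ stacks the differences between the inputs of the particle and those of the signal.

Suppose that $V(z)\ge V_0$, where $V_0$ is large enough to ensure $k\ge2\ell+n$. Let $h$ stack the first $\ell$ inputs of the optimal control that defines $J_k(z)$. With $\lambda=G_k^{-1}A^kz$, (B.1) and (E.1) give
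$$|h|^2=\lambda^\top(G_k-G_{k-\ell})\lambda\le(a\ell/k)J_k(z)\le C\ell^{-1/2}.\tag{E.2}$$
The quadratic function $w\mapsto|w|^2+J_{k-\ell}(A^\ell z+\mathcal Cw)$ attains its minimum $J_k(z)$ at $h$. Therefore
$$J_{k-\ell}(z')=J_k(z)+|h|^2-2h^\top w+J_{k-\ell}\big(\mathcal C(w-h)\big).$$
Consequently $V(z')\le V(z)+X$, where
$$X=-\ell+\omega\big(|h|^2-2h^\top w\big)+\rho,\qquad0\le\rho\le C_\ell\min\big\{(1+|w|)^2/k,\ 1+|w|\big\}.$$
The second bound on $\rho$ uses the Lipschitz property and $V(A^\ell z+\mathcal Ch)\le V(z)$.

*One selection.* For particle $i$, put $Y_i=V(z_i)+X_i$ if $V(z_i)\ge V_0$. Otherwise put $Y_i=V(z_i')$, which is at most $C_\ell(V_0+|w_i|)$ by (B.2) and the Lipschitz property.

The risk uses $s_t$ in place of $x_t$. Hence the error selected at site $i$ has $V$-value at most $\min\{Y_{i-1},Y_i\}+\chi$, where $\chi=C\ell^{3/4}|s_t-x_t|$. For $\gamma>0$, we use the identity
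$$e^{\gamma\min\{Y,Y'\}}=\tfrac12\big(e^{\gamma Y}+e^{\gamma Y'}\big)\Big(1-\tanh\frac{\gamma|Y-Y'|}2\Big).\tag{E.3}$$

Condition on the past at the previous selection. Consider a particle with $V(z)\ge V_0$ and value $Y$, and a neighbor with value $Y'$. If $\gamma\omega|h|\le1$, the hyperbolic tangent in (E.3) is at least $\frac\gamma4\min\{|Y-Y'|,\omega|h|\}$.

The inputs $U$ of the particle are independent of those of the signal and of the neighbor. The variable $h^\top U$ has variance at least $c|h|^2$ and fourth moment at most $C|h|^4$. The Paley–Zygmund inequality, applied to the difference of two independent copies, gives
$$\inf_xE\min\{|h^\top U-x|,|h|\}\ge c|h|.$$
It follows that $E\min\{|Y-Y'|,\omega|h|\}\ge c\,\omega|h|-E\rho$. Using $Ew=0$ and expanding for small $\gamma$, we obtain
$$E\Big[e^{\gamma(X+\chi)}\Big(1-\tanh\frac{\gamma|Y-Y'|}2\Big)\Big]\le1+\gamma\Big(-\ell+\omega|h|(|h|-c)+C\ell^{3/4}+2E\rho\Big)+C_\ell\gamma^2 .$$

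Choose $\ell\ge6$ so large that $|h|\le c$, which is possible by (E.2), and that $C\ell^{3/4}\le\ell/2$. Then choose $V_0$ such that $2E\rho\le1$, and finally choose $\gamma$ small. The right-hand side is now at most $1-\gamma$.

Each particle occurs in two of the pairs on the ring. Summing (E.3) over these pairs shows that the average $m_j$ of $Ee^{\gamma V}$ over the errors after the $j$th selection satisfies
$$m_{j+1}\le(1-\gamma)m_j+C_\ell.$$
The initial value $m_0$ is bounded for small $\gamma$, because $V$ is Lipschitz. By rotational symmetry, $Ee^{\gamma V}$ is bounded for each particle, uniformly in $j$ and $M$.

*From risks to errors.* Split $\mathbb R^n$ into the invariant subspaces of $A$ that correspond to eigenvalues on the unit circle and inside it. By (B.1) and (E.1), $|A^kz|^2\le CV(z)^{a+1}$. On the first subspace, $\|A^{-k}\|\le Ck^n$. The component of $z$ in this subspace is therefore bounded by a polynomial in $V(z)$, and all its moments are bounded.

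On the second subspace, the powers of $A$ decay exponentially. The ancestor of a given particle $j$ steps earlier lies in a fixed set of at most $j+2$ sites. The $L^q$ norm of this component is thus at most $C\sum_{j\ge0}(j+2)e^{-cj}$.

Every time is within $\ell$ steps of an earlier selection or of time $0$, so these bounds extend to all $t$. □

## References

[1] N. Gordon, D. Salmond, A.F.M. Smith, Novel approach to nonlinear/non-Gaussian Bayesian state estimation, IEE Proc. F 140 (1993) 107–113.

[2] P. Del Moral, A. Guionnet, On the stability of interacting processes with applications to filtering and genetic algorithms, Ann. Inst. H. Poincaré Probab. Statist. 37 (2001) 155–194.

[3] R. van Handel, Uniform time average consistency of Monte Carlo particle filters, Stochastic Process. Appl. 119 (2009) 3835–3861.

[4] N. Whiteley, Stability properties of some particle filters, Ann. Appl. Probab. 23 (2013) 2500–2537.

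[5] R. Douc, E. Moulines, J. Olsson, Long-term stability of sequential Monte Carlo methods under verifiable conditions, Ann. Appl. Probab. 24 (2014) 1767–1802.

[6] K. Heine, D. Crisan, Uniform approximations of discrete-time filters, Adv. Appl. Probab. 40 (2008) 979–1001.

[7] M. Caffarel, P. Del Moral, L. de Montella, On the mathematical foundations of diffusion Monte Carlo, arXiv:2402.04642, 2024.

[8] P. Del Moral, M. Gerber, A. Jasra, A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models, arXiv:2612.36283, 2026.

[9] J. Míguez, M.F. Bugallo, P.M. Djurić, A new class of particle filters for random dynamical systems with unknown statistics, EURASIP J. Appl. Signal Process. 2004 (15) (2004) 2278–2294.

[10] J. Míguez, Analysis of selection methods for cost-reference particle filtering with applications to maneuvering target tracking and dynamic optimization, Digital Signal Process., doi:10.1016/j.dsp.2006.09.003.

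[11] S. Lenser, M. Veloso, Sensor resetting localization for poorly modelled mobile robots, in: Proc. IEEE International Conference on Robotics and Automation, 2000.

[12] Y. Yang, E.D. Sontag, H.J. Sussmann, Global stabilization of linear discrete-time systems with bounded feedback, Systems Control Lett. 30 (1997) 273–281.

[13] E. Priola, J. Zabczyk, Null controllability with vanishing energy, SIAM J. Control Optim. 42 (2003) 1013–1032.

[14] V.I. Korobov, A general approach to the solution of the bounded control synthesis problem in a controllability problem, Math. USSR Sb. 37 (1980) 535–557.

[15] X. Chen, D.M. Kane, E. Price, Z. Song, Fourier-sparse interpolation without a frequency gap, in: Proc. IEEE Symposium on Foundations of Computer Science, 2016.

[16] F. Cérou, P. Del Moral, A. Guyader, A nonasymptotic theorem for unnormalized Feynman–Kac particle models, Ann. Inst. H. Poincaré Probab. Statist. 47 (2011) 629–649.

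[17] M.L. Kleptsyna, A.Yu. Veretennikov, On discrete time ergodic filters with wrong initial data, Probab. Theory Related Fields 141 (2008) 411–444.

[18] R. Douc, G. Fort, E. Moulines, P. Priouret, Forgetting the initial distribution for hidden Markov models, Stochastic Process. Appl. 119 (2009) 1235–1256.
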